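# From Covariance Windows to Pole Locations: A Short Proof of the Rational Covariance Extension Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given real covariance lags $c_0,\dots,c_n$ with positive definite Toeplitz matrix and a self-conjugate set of $n$ zeros in the open unit disc, there is exactly one stable denominator of degree $n$, normalized in sign, for which the resulting shaping filter reproduces the lags. This denominator depends analytically on the data. In this paper we give a short, self-contained proof of this known theorem. The poles are found by minimizing an elementary function over a compact set. The function is smooth up to the boundary, and its outward derivative at a pole on the unit circle is the numerator of the spectral density at that pole. The minimizing poles are therefore stable. This computation replaces the properness arguments, growth estimates, and singular integrals of earlier existence proofs. The theorems of Byrnes, Gusev, and Lindquist on the generalized entropy problem and its dual follow as corollaries.

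**Key words.** rational covariance extension, trigonometric moment problem, Schur polynomials, linear prediction, maximum entropy

**AMS subject classifications.** 30E05, 42A70, 60G35, 93E12

## 1. Introduction.

In [2, 3], Byrnes, Gusev, and Lindquist used convex optimization to show that a covariance window and a set of stable zeros determine a unique shaping filter. The question goes back to Kalman [11]. Georgiou [10] proved existence and conjectured uniqueness, and Byrnes, Lindquist, Gusev, and Matveev [8] proved uniqueness together with analytic dependence on the data. Today uniqueness and analyticity take a few lines each. The substantial part is existence, where the poles must be kept off the unit circle, and this is the part that we simplify.

In section 2 we state the theorem and describe what the earlier proofs require. In section 3 we prove existence. Taking the poles themselves as variables, we minimize the logarithm of a positive quadratic form plus a polynomial, with each pole ranging over the closed unit disc. A minimum exists by continuity, and one application of the product rule shows that no minimizing pole lies on the circle.

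In section 4 we complete the proof with the known short arguments for uniqueness and analyticity. In section 5 we deduce the other forms in which the result appears in [3]: the parameterization of positive real extensions and the solution of the primal and dual optimization problems. Apart from calculus and elementary algebra, we use only the continuity of the roots of a polynomial and, for analyticity, the local inverse function theorem.

## 2. Covariance Extension with Prescribed Zeros.

Fix $n\ge1$, and let $\mathcal P_n$ be the space of real polynomials
$$a(z)=a_0z^n+a_1z^{n-1}+\dots+a_n,$$
identified with their coefficient vectors. Let $\mathcal S_n$ be the open subset of *Schur polynomials*, those with $a_0>0$ and all roots in the open unit disc. Let $\mathcal M_n$ consist of the monic members of $\mathcal S_n$. Moduli and real parts of functions are taken on the circle $z=e^{i\theta}$, and $\int$ denotes integration over the circle with respect to $d\theta/2\pi$.

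A *partial covariance sequence* is a vector $c=(c_0,\dots,c_n)\in\mathbb R^{n+1}$ whose Toeplitz matrix $T_n=(c_{|j-k|})_{j,k=0}^n$ is positive definite. We write $\mathcal T_n^+$ for the open set of such vectors. On the space $\mathcal R_n$ of real cosine polynomials $R=\sum_{k=0}^n r_k\cos k\theta$, the sequence $c$ defines the linear functional
$$L(R)=c_0r_0+c_1r_1+\dots+c_nr_n .$$
Since $|a|^2=\sum_{j,k}a_ja_k\cos(j-k)\theta$, we have
$$L(|a|^2)=a^{\mathsf T}T_na>0\quad\text{for all nonzero }a\in\mathcal P_n. \tag{2.1}$$

A real, even, integrable function $\Phi$ on the circle *matches* $c$ if $\int e^{ik\theta}\Phi=c_k$ for $k=0,\dots,n$. Equivalently,
$$\int R\,\Phi=L(R)\quad\text{for all }R\in\mathcal R_n. \tag{2.2}$$

A pair $(\sigma,a)\in\mathcal M_n\times\mathcal S_n$ defines a stable, minimum-phase *shaping filter* $w=\sigma/a$, with spectral density $\Phi(z)=w(z)w(z^{-1})$. This density is analytic in an annulus containing the circle, so matching prescribes its Laurent coefficients of index $|k|\le n$. The following is Theorem 2.1 of [3], including the joint dependence on $\sigma$ and $c$ obtained in section 5 of that paper.

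**THEOREM 2.1** (see [8, 3]). *For every $c\in\mathcal T_n^+$ and every $\sigma\in\mathcal M_n$, there is exactly one $a\in\mathcal S_n$ such that $|\sigma/a|^2$ matches $c$. The map $(\sigma,a)\mapsto(\sigma,c)$ is a real analytic bijection*
$$\mathcal M_n\times\mathcal S_n\to\mathcal M_n\times\mathcal T_n^+$$
*with real analytic inverse. In particular, the shaping filters matching a fixed $c$ correspond bianalytically to the polynomials $\sigma$, that is, to the self-conjugate sets of $n$ points in the open disc, counted with multiplicity.*

Here filters are regarded as pairs, and common factors are not cancelled. Such a convention is needed, since for $c=(1,0,\dots,0)$ every $\sigma$ yields $a=\sigma$.

The earlier proofs of existence are of two kinds. The topological proofs [10, 8, 4, 5] first establish properness of a suitable map, which requires a study of polynomials approaching the boundary. They then apply a global principle, such as degree theory, invariance of domain combined with connectedness, or Hadamard's theorem. The streamlined proof of Byrnes, Landau, and Lindquist [4] is of this kind and gives continuous dependence.

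The variational proofs [2, 3], later generalized and shortened in [6, 7, 17], minimize
$$\varphi(Q)=L(Q)-\int|\sigma|^2\log Q \tag{2.3}$$
over the cone of nonnegative $Q\in\mathcal R_n$. This route has five steps:

1. Show that $L$ is positive on all nonzero elements of the closed cone, by factorization or by a representing measure.
2. Prove a growth estimate for $\varphi$.
3. Prove semicontinuity of the integral at polynomials $Q$ that vanish on the circle.
4. Exclude such polynomials by a limit argument based on the divergence of $\int 1/Q$.
5. Factor the minimizer as $|a|^2$.

The proof below uses none of these steps, and it needs neither properness nor a global inversion principle. Its only preparation is a standard algebraic fact (cf. [8]).

**LEMMA 2.2.** *Let $a\in\mathcal S_n$.*

(i) *The linear map $b\mapsto\operatorname{Re}(\bar ab)$ is a bijection from $\mathcal P_n$ to $\mathcal R_n$.*

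(ii) *If $b\in\mathcal S_n$ and $|b|=|a|$, then $b=a$.*

*Proof.* Write $b^*(z)=z^nb(z^{-1})$. If $b\in\mathcal S_n$, then $b^*$ has no roots in the closed disc and is therefore coprime to $a$.

If $\operatorname{Re}(\bar ab)=0$, then $a^*b=-ab^*$, so $a$ divides $b$. Thus $b=\lambda a$ with $\lambda$ real, and $\lambda|a|^2=0$ gives $b=0$. Both spaces have dimension $n+1$, so (i) follows.

In (ii) we have $aa^*=bb^*$, so again $b=\lambda a$. Here $|\lambda|=1$ and $\lambda=b_0/a_0>0$. □

## 3. Interior Minima and the Location of the Poles.

Fix $c\in\mathcal T_n^+$ and $\sigma\in\mathcal M_n$, and write
$$P=|\sigma|^2=p_0+p_1\cos\theta+\dots+p_n\cos n\theta .$$
Then $P>0$ on the circle and $\int P=p_0$. Consider the functional
$$J(a)=p_0\log L(|a|^2)-\int P\log|a|^2,\qquad a\in\mathcal S_n, \tag{3.1}$$
which is unchanged when $a$ is multiplied by a positive number.

The closest earlier work is that of Enqvist [9], who substituted $Q=|a|^2$ in (2.3) to avoid its ill-conditioning near the boundary; see also [13, 16]. Up to a constant, $J$ is his functional minimized over the scale of $a$. There the substitution serves to compute a solution whose existence is known from the convex theory. Two further ingredients are classical. One is the expression of cepstral coefficients as power sums of roots [14]. The other is the device of moving a root to prove stability of the optimal linear predictor, which is the case $P=1$; cf. [12, 15]. What appears to be new is the boundary identity (3.4) below and the existence proof that it provides.

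**PROPOSITION 3.1.** *The functional $J$ attains its minimum on $\mathcal S_n$.*

*Proof.* For $|\zeta|<1=|z|$, the series $\log|z-\zeta|^2=-2\operatorname{Re}\sum_{k\ge1}\zeta^kz^{-k}/k$ converges uniformly in $z$. Integrating it against $P$ gives
$$-\int P\log|z-\zeta|^2=h(\zeta),\qquad\text{where}\quad h(\zeta):=\operatorname{Re}\sum_{k=1}^n\frac{p_k}{k}\zeta^k .$$
Hence, for a monic Schur polynomial $a_\alpha(z)=\prod_{j=1}^n(z-\alpha_j)$, the value $J(a_\alpha)$ equals
$$E(\alpha):=p_0\log L(|a_\alpha|^2)+\sum_{j=1}^nh(\alpha_j). \tag{3.2}$$
By (2.1), this formula defines a continuous function on the compact set
$$K=\{\alpha\in\mathbb C^n:\ |\alpha_j|\le1\text{ for all }j,\ \ a_\alpha\text{ has real coefficients}\}.$$
Let $\alpha$ minimize $E$ on $K$.

Suppose that exactly $m\ge1$ of the $\alpha_j$ lie on the circle. Multiply these by $r\in[0,1]$ and leave the others fixed. Conjugate roots move together, so the resulting point $\alpha(r)$ lies in $K$. For $|z|=|\zeta|=1$, we have $|z-r\zeta|^2=r|z-\zeta|^2+(1-r)^2$. From this and the definition of $h$,
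$$\frac{d}{dr}\Big|_{r=1}|z-r\zeta|^2=|z-\zeta|^2,\qquad \frac{d}{dr}\Big|_{r=1}h(r\zeta)=P(\zeta)-p_0. \tag{3.3}$$
By the product rule, the derivative of $|a_{\alpha(r)}|^2$ at $r=1$ is $m|a_\alpha|^2$. Since $L$ is linear, the first term of (3.2) has derivative $mp_0$. Adding the second term, we obtain
$$\frac{d}{dr}\Big|_{r=1}E(\alpha(r))=\sum_{j:\,|\alpha_j|=1}P(\alpha_j)>0. \tag{3.4}$$
Thus $E(\alpha(r))<E(\alpha)$ for $r$ slightly less than 1, a contradiction.

Therefore $a_\alpha\in\mathcal M_n$. It minimizes $J$ on $\mathcal M_n$ and hence, by scale invariance, on $\mathcal S_n$. □

**PROPOSITION 3.2.** *Let $a$ minimize $J$ on $\mathcal S_n$, scaled so that $L(|a|^2)=p_0$. Then $P/|a|^2$ matches $c$.*

*Proof.* Since $\mathcal S_n$ is open, the derivative of $J$ at $a$ vanishes in every direction $b\in\mathcal P_n$. With $R=\operatorname{Re}(\bar ab)$, this reads
$$0=\frac12\frac{d}{dt}\Big|_{t=0}J(a+tb)=L(R)-\int R\,\frac{P}{|a|^2}.$$
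By Lemma 2.2(i), every $R\in\mathcal R_n$ has this form, and so (2.2) holds. □

This proves the existence part of Theorem 2.1.

**REMARK 3.3.** For $n=1$ the argument amounts to minimizing
$$E(\alpha)=p_0\log(c_0-2c_1\alpha+c_0\alpha^2)+p_1\alpha$$
on $[-1,1]$, where $E'(1)=P(1)>0$ and $E'(-1)=-P(-1)<0$. This case also explains the infinite boundary gradient of $\varphi$ found in [3]. Moving the pole a distance $\varepsilon$ inward from the circle changes $E$ to first order in $\varepsilon$, but changes $Q$, up to scale, only to second order. The singularity is thus a square root introduced by the coordinate $Q$.

## 4. Uniqueness and Well-Posedness.

The two arguments in this section are not new. They express the strict monotonicity of the gradient of $\varphi$ and the positivity of its Hessian; cf. [3, 4, 6].

**PROPOSITION 4.1.** *If $Q_1,Q_2\in\mathcal R_n$ are positive on the circle and both $P/Q_1$ and $P/Q_2$ match $c$, then $Q_1=Q_2$.*

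*Proof.* Take $R=Q_2-Q_1$ in (2.2) for both densities and subtract:
$$0=\int(Q_2-Q_1)\Big(\frac P{Q_1}-\frac P{Q_2}\Big)=\int\frac{P\,(Q_2-Q_1)^2}{Q_1Q_2}.$$
The last integrand is continuous and nonnegative, so it vanishes identically. □

*Proof of Theorem 2.1.* Existence was proved in section 3, and uniqueness follows from Proposition 4.1 and Lemma 2.2(ii). Conversely, each $(\sigma,a)\in\mathcal M_n\times\mathcal S_n$ determines the sequence
$$c_k=\int\cos k\theta\;\frac{\sigma(z)\sigma(z^{-1})}{a(z)a(z^{-1})},\qquad k=0,\dots,n. \tag{4.1}$$
It lies in $\mathcal T_n^+$, because $b^{\mathsf T}T_nb=\int|b\sigma/a|^2>0$ for $b\ne0$. So $(\sigma,a)\mapsto(\sigma,c)$ is a bijection. It is analytic, since the integrand in (4.1) is rational in the coefficients and its denominator stays away from zero on the circle under small complex perturbations of them.

The Jacobian of this map is block triangular, with diagonal blocks $I$ and $\partial c/\partial a$. If $b$ lies in the kernel of $\partial c/\partial a$ and $R=\operatorname{Re}(\bar ab)$, then differentiating (4.1) gives
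$$\int\cos k\theta\;\frac{RP}{|a|^4}=0,\qquad k=0,\dots,n.$$
A linear combination of these equations is $\int R^2P/|a|^4=0$. Hence $R=0$, and $b=0$ by Lemma 2.2(i). An analytic map with invertible Jacobian has an analytic local inverse, so the inverse bijection is analytic.

Finally, for fixed $c$ the matching pairs form the graph of the analytic function $\sigma\mapsto a$, and this graph projects bianalytically onto $\mathcal M_n$. □

## 5. Positive Real Extensions and the Entropy Problems.

The proof of Theorem 2.1 is complete, and we now translate it into the other formulations of [3].

A real rational function $f$ is *strictly positive real* if it is analytic for $|z|\ge1$, including infinity, and $\operatorname{Re}f>0$ on the circle. Those of degree at most $n$ are the fractions $f=v/u$ with $(u,v)$ in the open set
$$\mathcal F_n=\{(u,v)\in\mathcal M_n\times\mathcal P_n:\ \operatorname{Re}(\bar uv)>0\}.$$
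Again we do not cancel common factors. The density $2\operatorname{Re}f$ matches $c$ exactly when
$$f(z)=\tfrac12c_0+c_1z^{-1}+\dots+c_nz^{-n}+O(z^{-n-1}). \tag{5.1}$$

**COROLLARY 5.1.** *The relations $u=a/a_0$ and $2\operatorname{Re}(v/u)=|\sigma/a|^2$ define a bianalytic bijection between $\mathcal M_n\times\mathcal S_n$ and $\mathcal F_n$. Hence, for $c\in\mathcal T_n^+$, the pairs in $\mathcal F_n$ satisfying (5.1) are parameterized bianalytically by $\sigma\in\mathcal M_n$.*

*Proof.* Let $\mathcal R_n^+$ be the set of $Q\in\mathcal R_n$ that are positive on the circle. By Lemma 2.2, the map $s\mapsto|s|^2$ from $\mathcal S_n$ to $\mathcal R_n^+$ is injective and has invertible derivative. It is also onto. Indeed, given $Q\in\mathcal R_n^+$, Theorem 2.1 with $\sigma=z^n$ provides $s\in\mathcal S_n$ such that $1/|s|^2$ and $1/Q$ match the same sequence, and then $Q=|s|^2$ by Proposition 4.1. So this map is bianalytic.

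The rescaling $(\sigma,a)\mapsto(u,s)=(a/a_0,\sigma/a_0)$ is a bianalytic bijection of $\mathcal M_n\times\mathcal S_n$ onto itself, and it turns the stated relation into $2\operatorname{Re}(\bar uv)=|s|^2$. By Lemma 2.2(i) and Cramer's rule, $(u,v)\mapsto(u,2\operatorname{Re}(\bar uv))$ maps $\mathcal F_n$ bianalytically onto $\mathcal M_n\times\mathcal R_n^+$. Composing these maps proves the first assertion, and Theorem 2.1 gives the second. □

The next result contains Theorems 3.1, 3.2, and 4.10 of [3]. Once a matching density is known to exist, its optimality is the usual consequence of the inequality $\log x\le x-1$.

**COROLLARY 5.2.** *Let $c\in\mathcal T_n^+$, $\sigma\in\mathcal M_n$, and $P=|\sigma|^2$. Let $a$ be given by Theorem 2.1, and set $\hat Q=|a|^2$ and $\hat\Phi=P/\hat Q$.*

(i) *The functional $\varphi$, with values in $(-\infty,\infty]$, has $\hat Q$ as its only minimizer among the nonnegative $Q\in\mathcal R_n$. This minimizer is positive on the circle and depends analytically on $(\sigma,c)$.*

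(ii) *Among the nonnegative densities matching $c$, the entropy $\psi(\Phi)=\int P\log\Phi$ has $\hat\Phi$ as its only maximizer, up to null sets. Moreover, $\hat\Phi=2\operatorname{Re}\hat f$ for a strictly positive real $\hat f$ of degree at most $n$.*

*Proof.* Let $g(x)=x-1-\log x$, with $g(0)=\infty$. Then $g\ge0$, with equality only at $x=1$. By (2.2), for any $Q$ and $\Phi$ as in the statement,
$$L(Q)=\int P\,\frac Q{\hat Q},\qquad \int P\,\frac{\Phi}{\hat\Phi}=\int\hat Q\,\Phi=L(\hat Q)=\int P .$$
Consequently,
$$\varphi(Q)-\varphi(\hat Q)=\int P\,g(Q/\hat Q),\qquad \psi(\hat\Phi)-\psi(\Phi)=\int P\,g(\Phi/\hat\Phi).$$
Each integral is positive, possibly infinite, unless the ratio in it equals 1 almost everywhere. The remaining assertions follow from Theorem 2.1 and Corollary 5.1. □

## 6. Conclusions and Further Directions.

In the existence proof, each hypothesis has one role. Positivity of the Toeplitz matrix makes $E$ continuous on the compact set $K$, and positivity of $P$ gives the sign in (3.4). The covariance data cancel from that identity, which is why no estimate is needed.

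The degree of $P$ is not essential. Propositions 3.1, 3.2, and 4.1 hold with the same proofs for any positive $P=\sum_{k\ge0}p_k\cos k\theta$ with $\sum|p_k|<\infty$. The sum defining $h$ then becomes a series, which can be differentiated term by term on the closed disc.

For example, let $\sigma,\tau\in\mathcal M_n$, and let $\Lambda$ be a linear functional on $\{R/|\tau|^2:R\in\mathcal R_n\}$ with $\Lambda(|b/\tau|^2)>0$ for all nonzero $b\in\mathcal P_n$. Taking $L(R)=\Lambda(R/|\tau|^2)$ and $P=|\sigma/\tau|^2$, we find exactly one $a\in\mathcal S_n$ for which $\Lambda$ is integration against $|\sigma/a|^2$. This is the moment form, for real data, of Nevanlinna–Pick interpolation with degree constraint [1].

The argument does depend on splitting a scalar polynomial into linear factors. It therefore does not replace the convex theory for general moment problems [6, 7] or for several variables [17]. It would be interesting to know whether (3.4) has a useful counterpart for matrix polynomials.
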